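# WORST CASE EFFICIENCY OF HIGHER ORDER KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be lost by using a higher order kernel in density estimation. Kernels are compared through the sample sizes that give equal mean integrated squared error (MISE), each kernel using its MISE optimal window width, and the density is only assumed to be square integrable. For a class of kernels with decreasing Fourier transforms, the worst case sample size ratio converges to the value of a linear program. For the fourth order Gaussian-based kernel against the Gaussian kernel on the line, this limit lies between 1.2075 and 1.2125. The ratio is at most 1.52 for every density and sample size, and at most 1.25 once $n\ge 4096$. Mixtures of two normal densities exceed 1.2075 at every sample size. The least upper bound of the limit over all orders of Gaussian-based kernel is exactly $2\sqrt2-1$. In high dimension $d$, with a scalar window width, the limit for the radial fourth order kernel is $1+d/8$ up to an exponentially small error.

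*Key words and phrases.* Gaussian-based kernel, kernel estimator, least favorable density, mean integrated squared error, normal mixture, relative efficiency, window width.

## 1. Introduction

The choice between a nonnegative kernel and one of higher order depends both on what can be gained and on what can be lost. Marron and Wand (1992) studied the gain by exact calculation of the MISE for fifteen normal mixture densities. Their measure of efficiency was the ratio $n'/n$, where $n'$ observations with the higher order kernel give the same minimum MISE as $n$ observations with the lower order one. They found that a worthwhile gain can require a very large sample. Before that point the ratio moves up and down, in their examples between about 80% and 125%.

A list of examples cannot tell us whether the figure of 125% is a property of the examples or of the kernels. Neither can the usual asymptotic expansions, since at every sample size there are densities for which they are inaccurate.

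In this paper we show that such a ceiling is a property of the kernels. For $n\ge4096$, the fourth order Gaussian-based kernel needs at most $1.25n$ observations to match the Gaussian kernel, for every square integrable density on the line. As $n$ grows, the worst case tends to a constant between 1.2075 and 1.2125. No bound below 1.2075 holds at any sample size. Since the possible gain is unlimited, the situation resembles the efficiency bound of Hodges and Lehmann (1956) for the Wilcoxon test.

The main idea is to give the higher order kernel a random window width, distributed so that its expected squared bias is no larger at any frequency. The increase in variance then bounds the loss. We show that the best bound of this form is asymptotically attained. This converse rests on a separation argument of the kind used in the comparison of experiments [Blackwell (1953)].

The closest earlier study is Hansen (2005), who extended the exact calculations to other kernels and chose the order by numerical minimax regret over mixtures of two normal densities. Davis (1977) and Glad, Hjort and Ushakov (2007) studied the sinc kernel, for particular densities and asymptotically under conditions on the characteristic function. Cline (1988) used Fourier methods to characterize admissible kernels. In linear regression, there are comparisons of spectral estimators which hold for every problem instance, up to a constant factor. See Dhillon, Foster, Kakade and Ungar (2013), who obtained the factor 4 for spectral cutoff against ridge regression, and also Ali, Kolter and Tibshirani (2019) and Kim, Fu, Bartlett, Lee and Wu (2026). We know of no earlier determination of the worst case over all densities for two optimally tuned kernels.

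Section 2 gives the formula for the limiting worst case. Section 3 describes densities which are unfavorable to higher order kernels. The fourth order kernel is treated in Section 4, and other orders and dimensions in Section 5. All proofs are in Section 6.

Throughout, as in Marron and Wand (1992), each kernel uses its best nonrandom window width. The additional cost of choosing the window width from the data is not considered.

## 2. Exact relative efficiency and its worst case

Let $X_1,\dots,X_n$ be independent with density $f$ in $\mathcal D$, the set of square integrable densities on $\mathbb R^d$. The kernel estimator with window width $h>0$ is
$$
f_n(x;h)=\frac1{nh^d}\sum_{i=1}^nK\{(x-X_i)/h\}.
$$
Call $K$ *monotone* if its Fourier transform is integrable and has the form $\kappa(|t|)$, where $\kappa$ is continuous and strictly decreasing on $[0,\infty)$ and $1-\kappa(t)=O(t^2)$ as $t\to0$. We write $\kappa(t)$ for $\kappa(|t|)$. A second monotone kernel will be denoted by $L$, and its transform by $\ell$.

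The main examples are the Gaussian-based kernels $G_p$ of order $p=2r$, with transforms
$$
e^{-u}\sum_{j=0}^{r-1}\frac{u^j}{j!},\qquad u=|t|^2/2. \tag{2.1}
$$
For $d=1$ these are the kernels of Wand and Schucany (1990). In particular, $G_2$ is the standard normal density $\phi$, and $G_4(x)=\frac12(3-x^2)\phi(x)$.

Put $R(g)=\int g(x)^2dx$ and let $\rho$ be the squared modulus of the characteristic function of $f$. Define
$$
B_K=(1-\kappa)^2,\qquad A_K=1-B_K=2\kappa-\kappa^2 .
$$
Integrals written without a differential are over $t\in\mathbb R^d$ with respect to $(2\pi)^{-d}dt$. By Parseval's identity [Watson and Leadbetter (1963)],
$$
\mathrm{MISE}_K(h;n)=\int B_K(ht)\rho(t)+\frac1n\int\kappa^2(ht)\{1-\rho(t)\}. \tag{2.2}
$$
The two terms are the integrated squared bias $\mathrm{ISB}_K(h)$ and the integrated variance $\mathrm{IV}_K(h)$. The usual approximation to the latter is $\mathrm{AIV}_K(h)=R(K)/(nh^d)$.

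Formula (2.2) is meaningful for all real $n>0$. Let $M_K(n)=\inf_{h>0}\mathrm{MISE}_K(h;n)$. This infimum is attained; see Section 6. The relative efficiency of Marron and Wand, and its worst case, are
$$
\mathrm{RE}_{K,L}(n;f)=\inf\{\mu>0:\ M_L(\mu n)\le M_K(n)\},\qquad
W_{K,L}(n)=\sup_{f\in\mathcal D}\mathrm{RE}_{K,L}(n;f).
$$
Values above 1 are unfavorable to $L$. When $K=G_p$ and $L=G_{p'}$, we use the subscripts $p,p'$. For $\mu\ge1$ we have $M_L(n)\le\mu M_L(\mu n)$, so our upper bounds also apply to the ratio $M_L(n)/M_K(n)$.

Call a positive random variable $S$ *feasible* if
$$
E\,B_L(t/S)\le B_K(t)\quad\text{for all }t>0. \tag{2.3}
$$
In that case $L$ with window width $h/S$ has, on average, no more integrated squared bias than $K$ with window width $h$, for every density. Define the cost of $S$ and the least cost by
$$
\lambda(S)=\frac{R(L)}{R(K)}\,E S^d,\qquad
\Lambda_{K,L}=\inf\{\lambda(S):S\text{ feasible}\},
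$$
with $\inf\emptyset=\infty$. This is a linear program in the distribution of $S$, and it involves neither $f$ nor $n$.

**THEOREM 2.1.** *Let $K$ and $L$ be monotone, and let $S$ be feasible with finite cost $\lambda$. Then $\lambda\ge1$, and for every $f\in\mathcal D$ and every $n$,*
$$
\mathrm{RE}_{K,L}(n;f)\le1+(\lambda-1)\frac{\mathrm{AIV}_K(h)}{\mathrm{IV}_K(h)},
$$
*where $h$ is any minimizer of $\mathrm{MISE}_K(\cdot\,;n)$. As $n\to\infty$, the last ratio tends to 1 uniformly over $f\in\mathcal D$ and the choice of minimizer.*

Thus only the variance approximation needs to be accurate, and no expansion of the bias is involved. The next result shows that in the limit this method gives the best possible bound.

**THEOREM 2.2.** *For monotone kernels $K$ and $L$,*
$$
\lim_{n\to\infty}W_{K,L}(n)=\Lambda_{K,L}.
$$
*For each $n$, the value of $W_{K,L}(n)$ is unchanged if the supremum is restricted to finite normal mixtures.*

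## 3. Examples of unfavorable densities

Define
$$
\gamma(K)=\frac{\int A_K}{R(K)}=\frac{2K(0)}{R(K)}-1,\qquad \gamma_p=\gamma(G_p).
$$
This constant measures the ability of a kernel to pick up a narrow spike.

**THEOREM 3.1.** *Let $K$ and $L$ be monotone, $n\ge1$ and $0<\mu<\gamma(K)/\gamma(L)$. Choose $w\in(0,1)$ with*
$$
\frac1{\gamma(K)}<\frac{nw^2}{1-w^2}<\frac1{\mu\gamma(L)}. \tag{3.1}
$$
*For all sufficiently small $\sigma$, the density $f$ of $(1-w)N(0,I)+wN(0,\sigma^2I)$ satisfies $\mathrm{RE}_{K,L}(n;f)\ge\mu$. Consequently,*
$$
W_{K,L}(n)\ge\gamma(K)/\gamma(L)\quad\text{for every }n\ge1 .
$$

Condition (3.1) says that the spike has enough mass to reward a very small window width with $K$ and $n$ observations, but not with $L$ and $\mu n$ observations.

To approach $\Lambda_{K,L}$ itself, the proof of Theorem 2.2 adds finitely many small, rapid oscillations to an arbitrary normal mixture. These examples change with $n$, but the same loss also occurs for fixed densities. Give $\mathcal D$ the complete metric $\|f-g\|_1+\|f-g\|_2$.

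**THEOREM 3.2.** *Let $p<p'$. For all $f$ in a dense $G_\delta$ subset of $\mathcal D$,*
$$
\liminf_{n\to\infty}\mathrm{RE}_{p,p'}(n;f)=0,\qquad
\limsup_{n\to\infty}\mathrm{RE}_{p,p'}(n;f)=\Lambda_{p,p'} .
$$

For a density which is typical in the sense of category, the efficiency therefore oscillates forever, over the widest range allowed by Theorem 2.2.

## 4. The fourth order kernel

In this section $d=1$, $K=G_2$ and $L=G_4$. Direct calculation gives
$$
\frac{R(G_4)}{R(G_2)}=\frac{27}{16},\qquad \gamma_2=2\sqrt2-1,\qquad\gamma_4=\frac{16\sqrt2}9-1 .
$$
Using the same window width for both kernels, that is, $S=1$, is feasible and has cost $27/16$. Randomization removes about two thirds of this excess. Let $U_2,U_3,U_{11}$ be independent, where $U_a$ has density $av^{a-1}$ on $(0,1)$, and put
$$
V=\tfrac65\,U_2U_3U_{11}. \tag{4.1}
$$

**THEOREM 4.1.** *For $d=1$, the variable $S=V^{1/2}$ is feasible, and*
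$$
1.2075<\frac{\gamma_2}{\gamma_4}<\Lambda_{2,4}\le\frac{27}{16}\cdot\frac{528}{805}\Big(\frac65\Big)^{1/2}<1.2125 .
$$

In large samples, then, the lower bound from a single spike is within half of one percent of the worst case over all densities. It is nevertheless strictly smaller, and we do not have a closed form for $\Lambda_{2,4}$.

The same distribution yields explicit finite sample bounds.

**THEOREM 4.2.** *For every square integrable density $f$ on $\mathbb R$,*
$$
\mathrm{RE}_{2,4}(n;f)\le1.52\quad\text{for all }n\ge1, \tag{4.2}
$$
*and*
$$
\mathrm{RE}_{2,4}(n;f)\le1+\frac{0.2125}{1-1.2\,n^{-1/4}}\quad\text{for all }n\ge100. \tag{4.3}
$$

Table 1 combines these bounds with Theorem 3.1. The finite sample entries are not claimed to be best possible.

TABLE 1
*Bounds on the worst case $W_{2,4}(n)$ over all square integrable densities on the line*

| | $n\ge1$ | $n\ge100$ | $n\ge1000$ | $n\ge4096$ | $n\to\infty$ |
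|---|---|---|---|---|---|
| Lower | 1.2075 | 1.2075 | 1.2075 | 1.2075 | 1.2075 |
| Upper | 1.52 | 1.343 | 1.271 | 1.25 | 1.2125 |

## 5. Effect of kernel order and dimension

The cost of $S=1$ is $R(G_{p'})/R(G_p)$, which tends to infinity with $p'$. The actual loss stays bounded, and its supremum can be found exactly.

**THEOREM 5.1.** *In every dimension $d$, for even orders $p<p'$,*
$$
\frac{\gamma_p}{\gamma_{p'}}\le\Lambda_{p,p'}\le\frac{2\gamma_p}{1+\gamma_{p'}}<\gamma_p,
\qquad\lim_{p'\to\infty}\Lambda_{p,p'}=\gamma_p .
$$
*In particular, $\sup_{p'}\Lambda_{2,p'}=2^{1+d/2}-1$, which is $2\sqrt2-1$ on the line. Moreover, $W_{2,p'}(n)\le2^{2+d/2}-1$ for all $p'$ and all $n\ge1$.*

For unrestricted order the loss grows exponentially with the dimension. For the radial fourth order kernel it grows only linearly.

**THEOREM 5.2.** *In every dimension $d$,*
$$
1+\frac d8\le\Lambda_{2,4}\le\Big(1+\frac d8\Big)\big(1+d\,2^{-2-d/2}\big).
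$$
*The lower bound also holds for $W_{2,4}(n)$ at every $n\ge1$.*

The radial form matters here. The proof of Theorem 3.1 uses only that the transforms are integrable with values in $[0,1]$. It therefore applies when $L$ is the product of $d$ univariate kernels $G_4$, with a common window width. For this kernel $1+\gamma(L)=(8/9)^d(1+\gamma_2)$, so its worst case against the Gaussian kernel is at least $(9/8)^d$ at every sample size.

## 6. Proofs

We begin with some facts which are used repeatedly. Rearranging (2.2) gives
$$
\mathrm{MISE}_K(h;n)-R(f)=\frac{R(K)}{nh^d}-\int\{A_K(ht)+n^{-1}\kappa^2(ht)\}\rho(t). \tag{6.1}
$$
The right side is continuous in $h$ and tends to infinity as $h\to0$. By dominated convergence it is asymptotic to $-\gamma(K)R(K)h^{-d}$ as $h\to\infty$. Hence the minimum is attained [compare Chacón, Montanero, Nogales and Pérez (2007)].

Rescaling $f$ does not change the relative efficiency. In proving upper bounds we therefore assume that $h=1$ minimizes $\mathrm{MISE}_K(\cdot\,;n)$, and we put
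$$
\theta=\frac1{R(K)}\int\kappa^2\rho<1,\qquad\text{so that}\qquad
M_K(n)=\mathrm{ISB}_K(1)+\frac{R(K)(1-\theta)}n. \tag{6.2}
$$
For any positive random variable $S$ we have $M_L(m)\le E\,\mathrm{MISE}_L(1/S;m)$. For lower bounds, since $M_L$ is nonincreasing, $M_L(\mu n)>M_K(n)$ implies $\mathrm{RE}_{K,L}(n;f)\ge\mu$.

By (2.2), replacing $f$ with $g$ changes $M_K(n)$ by at most
$$
(1+n^{-1})\|f-g\|_2(\|f\|_2+\|g\|_2).
$$
Thus $M_K(n)$ is continuous on $\mathcal D$. Finite normal mixtures are dense in $\mathcal D$, as is seen by convolving $f$ with a narrow normal density and then discretizing the mixing distribution.

**PROOF OF THEOREM 2.1.** By (2.3) and Jensen's inequality, $1-E\ell(t/S)\le1-\kappa(t)$. A second use of Jensen's inequality gives
$$
E\ell^2(t/S)\ge\kappa^2(t). \tag{6.3}
$$
Since $\int E\ell^2(t/S)=\lambda R(K)$, we have $\lambda\ge1$. Also, by (2.3) and (6.3),
$$
E\,\mathrm{MISE}_L(1/S;\mu n)\le\mathrm{ISB}_K(1)+\frac{R(K)(\lambda-\theta)}{\mu n}.
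$$
By (6.2), the right side equals $M_K(n)$ when $\mu=1+(\lambda-1)/(1-\theta)$. This is the stated bound.

It remains to show that $\theta\to0$ uniformly. Comparing the window widths $1$ and $1/2$ gives
$$
\int\{B_K(t)-B_K(t/2)\}\rho(t)\le2^dR(K)/n .
$$
The expression in braces is nonnegative, and is bounded away from zero on each annulus $\delta\le|t|\le1/\delta$. The contribution of this annulus to $\theta$ is therefore at most $C_\delta/n$, where $C_\delta$ does not depend on $f$. As $\rho\le1$ and $\kappa^2$ is integrable, the contribution of its complement tends to zero with $\delta$, uniformly in $f$. $\square$

Theorem 2.2 requires two lemmas. We put $B_L(t/0)=1$ for $t>0$, which makes $s\mapsto B_L(t/s)$ bounded and continuous on $[0,\infty)$.

**LEMMA 6.1.** *If $0<\mu<\Lambda_{K,L}$, there are distinct $t_1,\dots,t_k>0$ and $w_1,\dots,w_k>0$ such that*
$$
J:=\inf_{s\ge0}\Big\{\frac{R(L)s^d}\mu+\sum_jw_jB_L(t_j/s)\Big\}>R(K)+\sum_jw_jB_K(t_j). \tag{6.4}
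$$
*Also, if $\Lambda_{K,L}$ is finite, the infimum defining it is attained.*

PROOF. For each finite $a$, the distributions on $[0,\infty)$ with $ES^d\le a$ form a weakly compact set. Each constraint in (2.3) defines a weakly closed set. A distribution satisfying all the constraints has no atom at zero, because $P(S=0)\le B_K(t)\to0$ as $t\to0$. These facts give the last assertion.

Now take $a=\mu R(K)/R(L)$. No distribution with $ES^d\le a$ satisfies all the constraints. By compactness, none satisfies the constraints at some finite set of points $t_1,\dots,t_k$.

Let $C$ consist of the vectors $(x_0,\dots,x_k)$ for which some distribution on $[0,\infty)$ has $ES^d\le x_0$ and $EB_L(t_j/S)\le x_j$ for all $j$. This set is convex, and it is closed by the same compactness. It does not contain $(a,B_K(t_1),\dots,B_K(t_k))$. Strict separation gives $w_0,\dots,w_k$ with
$$
w_0a+\sum_{j\ge1}w_jB_K(t_j)<\inf_{s\ge0}\Big\{w_0s^d+\sum_{j\ge1}w_jB_L(t_j/s)\Big\}.
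$$
The weights are nonnegative, since $C$ is closed under increasing any coordinate. If $w_0=0$, letting $s\to\infty$ shows that the right side is zero, which is impossible. Normalize so that $w_0=R(L)/\mu$, and discard the points with zero weight. $\square$

**LEMMA 6.2.** *Let $0<\mu<\Lambda_{K,L}$ and let $g$ be a finite normal mixture. There are densities $g_n\to g$ in $\mathcal D$ such that $M_L(\mu n)>M_K(n)$ at $f=g_n$ for all large $n$.*

PROOF. Take $t_j$ and $w_j$ from Lemma 6.1. Put $T=n^{1/(d+1)}$, $b_j=[2w_j/\{TR(g)\}]^{1/2}$ and
$$
g_n(x)=c_n\,g(x)\Big\{1+\sum_jb_j\cos(Tt_jx_1)\Big\},
$$
where $c_n$ makes the integral equal to 1. Since $b_j\to0$, this is a density for large $n$, with $c_n\to1$ and $g_n\to g$ in $\mathcal D$.

The transform of $g_n$ is a combination of $2k+1$ translates of the transform $\hat g$ of $g$. One is centered at $0$ with coefficient $c_n$. The others are centered at $\pm Tt_je_1$, where $e_1$ is the first coordinate vector, with coefficients $c_nb_j/2$. Fix $\delta>0$ smaller than half of every distance between the points $0,t_1,\dots,t_k$. Outside the ball of radius $\delta T$ about its center, each translate has $L_2$ norm $O(e^{-cT^2})$ for some $c>0$.

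Let $\nu_n$ be the image of the measure $T(2\pi)^{-d}|\hat g_n(t)|^2dt$ under $t\mapsto|t|/T$, and let $I_j=[t_j-\delta,t_j+\delta]$. It follows that
$$
\nu_n(I_j)=\tfrac12Tc_n^2b_j^2R(g)+o(1)\to w_j .
$$
Outside these intervals only the central translate matters, and
$$
\int_{(\cup I_j)^c}\min(1,y^4)\,\nu_n(dy)\le2c_n^2T^{-3}\int|t|^4|\hat g(t)|^2+o(1)\to0 .
$$

For $K$, use $h=1/T$ and the bound $B_K(y)\le C\min(1,y^4)$. Since $\delta$ can be arbitrarily small,
$$
\limsup_n\,TM_K(n)\le R(K)+\sum_jw_jB_K(t_j). \tag{6.5}
$$

For $L$, write an arbitrary window width as $1/(sT)$. By (2.2),
$$
T\,\mathrm{MISE}_L\{1/(sT);\mu n\}\ge\frac{R(L)s^d}\mu+\int B_L(y/s)\,\nu_n(dy)-\frac{TR(g_n)}{\mu n}.
$$
The last term tends to zero and does not involve $s$. Fix $\xi\in(0,1)$ and take $\delta$ so small that $t_j-\delta\ge\xi t_j$ for all $j$. For large $n$, the integral is at least $\xi\sum_jw_jB_L(\xi t_j/s)$ for every $s$. Substituting $s=\xi s'$ shows that the first two terms sum to at least $\xi^dJ$. Letting $\xi\to1$ gives $\liminf_nTM_L(\mu n)\ge J$. Now apply (6.4) and (6.5). $\square$

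**PROOF OF THEOREM 2.2.** Theorem 2.1 gives $\limsup W_{K,L}(n)\le\Lambda_{K,L}$, and Lemma 6.2 gives $\liminf W_{K,L}(n)\ge\Lambda_{K,L}$. If $\mathrm{RE}_{K,L}(n;f)>\mu$, then $M_L(\mu n)>M_K(n)$ at $f$. By continuity and denseness, the same inequality holds at some finite normal mixture. This proves the second assertion. $\square$

**PROOF OF THEOREM 3.1.** Here
$$
\rho(t)=\{(1-w)e^{-|t|^2/2}+we^{-\sigma^2|t|^2/2}\}^2\le w^2+e^{-|t|^2/2}.
$$
Put $m=\mu n$. Note that $A_L+\ell^2/m\le1+1/m$ and $\int e^{-|t|^2/2}\le1$. By (6.1) and the second inequality in (3.1), for all $h$ and $\sigma$,
$$
\mathrm{MISE}_L(h;m)-R(f)\ge\frac{R(L)}{h^d}\Big\{\frac{1-w^2}m-w^2\gamma(L)\Big\}-1-\frac1m\ge-1-\frac1m .
$$
On the other hand, $\rho(t)\ge w^2e^{-\sigma^2|t|^2}$. So for fixed $h$,
$$
\limsup_{\sigma\to0}\{\mathrm{MISE}_K(h;n)-R(f)\}\le\frac{R(K)}{h^d}\Big\{\frac{1-w^2}n-w^2\gamma(K)\Big\}.
$$
The last expression in braces is negative by (3.1). Fix $h$ so small that the right side is below $-1-1/m$. Then $M_K(n)<M_L(m)$ for all small $\sigma$. $\square$

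**PROOF OF THEOREM 3.2.** Let $K=G_p$ and $L=G_{p'}$. For $0<\mu<\Lambda_{p,p'}$ and an integer $N$, consider the set of $f$ with $M_L(\mu n)>M_K(n)$ for some integer $n\ge N$. It is open by continuity and dense by Lemma 6.2.

At a fixed finite normal mixture, the usual bias and variance expansions show that $M_K(n)$ has exact order $n^{-2p/(2p+d)}$, and that $M_L(n)$ has the smaller order $n^{-2p'/(2p'+d)}$. Hence, for each $\mu>0$, the set of $f$ with $M_L(\mu n)<M_K(n)$ for some integer $n\ge N$ is also open and dense.

Intersect both families of sets over all $N$ and all rational $\mu$ in the respective ranges. By Baire's theorem the intersection is a dense $G_\delta$. On it, the lower limit is zero and the upper limit is at least $\Lambda_{p,p'}$. Theorem 2.2 gives the reverse inequality. $\square$

**PROOF OF THEOREM 4.1.** Write $B_K$ and $B_L$, as functions of $u=t^2/2$, in the form
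$$
F_1(u)=(1-e^{-u})^2,\qquad F_2(u)=\{1-(1+u)e^{-u}\}^2 .
$$
Feasibility means that $EF_2(u/V)\le F_1(u)$ for all $u>0$.

Let $D=x\,d/dx$. For a smooth function $F$,
$$
\frac d{dv}\{v^aF(x/v)\}=av^{a-1}\{(1-D/a)F\}(x/v).
$$
If $F$ and $DF$ are bounded, integration over $(0,1)$ gives $E\{(1-D/a)F\}(x/U_a)=F(x)$. Define
$$
H=(1-D/2)(1-D/3)(1-D/11)F_1 .
$$
Three applications of this identity give $EH\{u/(U_2U_3U_{11})\}=F_1(u)$. It is therefore enough to prove that
$$
H(x)\ge F_2(5x/6),\qquad x\ge0. \tag{6.6}
$$

Differentiation shows that $H(x)=1-2P(x)e^{-x}+P(2x)e^{-2x}$, where
$$
P(x)=(66+46x+13x^2+x^3)/66 .
$$
Thus
$$
e^{2x}\{H(x)-F_2(5x/6)\}=2\big(1+\tfrac{5x}6\big)e^{7x/6}-\big(1+\tfrac{5x}6\big)^2e^{x/3}-2P(x)e^x+P(2x).
$$
We show that every Taylor coefficient of this entire function is nonnegative. The coefficients of degree at most 3 vanish, because $F_1(x)=O(x^2)$, the operator defining $H$ annihilates $x^2$ and $x^3$, and $F_2(x)=O(x^4)$. For $k\ge4$, the coefficient of $x^k/k!$ is $\alpha_k-\alpha_k'$, where
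$$
\alpha_k=2\Big(1+\frac{5k}7\Big)\Big(\frac76\Big)^k,\qquad
\alpha_k'=\frac{Q(k)}{33}+\frac{25k^2-5k+4}{4\cdot3^k}
$$
and $Q(k)=k^3+10k^2+35k+66$. The first five values satisfy the following bounds.

| $k$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $\alpha_k>$ | 14.29 | 19.76 | 26.65 | 35.30 | 46.08 |
| $\alpha_k'<$ | 14.22 | 19.29 | 26.12 | 34.81 | 45.46 |

For $k\ge8$,
$$
7(5k+12)Q(k)-6(5k+7)Q(k+1)=5k^4+2k^3-221k^2-546k+840>0,
$$
since $5k^4\ge320k^2\ge221k^2+792k$. Hence $\alpha_{k+1}/\alpha_k>Q(k+1)/Q(k)$. The second term of $\alpha_k'$ is decreasing, so $Q(k+1)/Q(k)\ge\alpha_{k+1}'/\alpha_k'$. By induction $\alpha_k>\alpha_k'$ for all $k\ge4$, which proves (6.6).

Since $EU_a^s=a/(a+s)$,
$$
EV^{1/2}=\Big(\frac65\Big)^{1/2}\cdot\frac45\cdot\frac67\cdot\frac{22}{23}=0.71850\ldots,\qquad
\frac{EV^{3/2}}{EV^{1/2}}=\frac{46}{75}. \tag{6.7}
$$
The cost is $\frac{27}{16}EV^{1/2}=1.21247\ldots$, which gives the upper bound. Theorems 2.2 and 3.1 give $\Lambda_{2,4}\ge\gamma_2/\gamma_4=1.20755\ldots$.

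Suppose that equality held in this lower bound. By Lemma 6.1, some feasible $S_0$ would have cost $\gamma_2/\gamma_4$. The continuous functions $EA_L(t/S_0)\ge A_K(t)$ would then have the same integral, and so would coincide. This means that $S_0^2Z_2$ has the distribution of $Z_1$, where $Z_i$ has distribution function $F_i$ and is independent of $S_0$. Hence $ES_0^{2s}\,EZ_2^s=EZ_1^s$ for $\operatorname{Re}s>0$, all three expectations being finite. Direct integration gives
$$
EZ_1^s=\Gamma(s+1)(2-2^{-s}),\qquad EZ_2^s=\Gamma(s+2)\,2^{-s}(2^{s+1}-1-s/4).
$$
The entire function $2^{s+1}-1-s/4$ has order one and is not a polynomial times an exponential. By Hadamard's factorization theorem it has infinitely many zeros. Those with $\operatorname{Re}s\le0$ satisfy $|1+s/4|\le2$, and so are finite in number. Thus $EZ_2^s$ has a zero with $\operatorname{Re}s>0$. Since $EZ_1^s$ has none, this is a contradiction. $\square$

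**PROOF OF THEOREM 4.2.** Let $S=V^{1/2}$ with $V$ as in (4.1), and use the normalization (6.2).

*Proof of (4.2).* Put $Y=(X-X')^2/4$, where $X$ and $X'$ are independent with density $f$. Then $\rho(t)=E\cos\{t(X-X')\}$. Inverting $\kappa^2(t)=e^{-t^2}$ and $\ell^2(t)=(1+t^2+t^4/4)e^{-t^2}$ gives
$$
\int\kappa^2(1-\rho)=R(K)E(1-e^{-Y}),\qquad
\int\ell^2(t/s)\{1-\rho(t)\}=R(K)\,s\,E\psi(s^2Y),
$$
where $\psi(y)=\{27-(27-28y+4y^2)e^{-y}\}/16$. We claim that
$$
\psi(y)\le\tfrac{55}{26}(1-e^{-13y/8}),\qquad y\ge0. \tag{6.8}
$$
Both sides vanish at zero, and the corresponding inequality for their derivatives is
$$
55-36y+4y^2\le55e^{-5y/8}.
$$
This holds on $[0,2]$ because $e^{-5y/8}\ge(1-5y/16)^2$ there. It holds on $[2,7]$ because the left side is negative. So (6.8) holds on $[0,7]$. For $y\ge7$ we have $\psi(y)\le27/16$, while the right side of (6.8) exceeds 2. This proves the claim.

Now apply Jensen's inequality to the distribution of $V$ weighted by $V^{1/2}$. By (6.7), (6.8) and $\frac{13}8\cdot\frac{46}{75}<1$,
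$$
E\{V^{1/2}\psi(Vy)\}\le\tfrac{55}{26}EV^{1/2}\,(1-e^{-y})\le1.52\,(1-e^{-y}).
$$
Thus $L$, with window width $1/S$ and $1.52n$ observations, has expected integrated variance at most that of $K$ with $n$ observations. Its expected integrated squared bias is also no larger, by feasibility. This proves (4.2).

*Proof of (4.3).* Let $\mu$ be the right side of (4.3) and let $\lambda=\lambda(S)$. For $n\ge100$ we have $\lambda<\mu\le1.343$. Put
$$
\varepsilon=(1-1/\mu)/n\le0.256/n .
$$
Let $E'$ denote expectation given that $V$ lies below its $\varepsilon$ quantile. Then $E^*=(1+\varepsilon)E-\varepsilon E'$ is expectation under a probability distribution, namely the one obtained by drawing $V$ once more if it falls below that quantile. Define
$$
\eta=\frac1{R(K)}\int E'A_L(t/S)=\Big(3\sqrt2-\frac{27}{16}\Big)E'S .
$$

Since $EA_L(t/S)\ge A_K(t)\ge\kappa^2(t)$,
$$
E^*A_L(t/S)\ge A_K(t)+\varepsilon\kappa^2(t)-\varepsilon E'A_L(t/S).
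$$
Using $\rho\le1$ in the last term, we obtain
$$
E^*\mathrm{ISB}_L(1/S)\le\mathrm{ISB}_K(1)+\varepsilon R(K)(\eta-\theta).
$$
Next, $\ell^2(t/s)$ increases with $s$, so $E^*\ell^2(t/S)\ge E\ell^2(t/S)\ge\kappa^2(t)$ by (6.3). Therefore
$$
\int E^*\ell^2(t/S)\{1-\rho(t)\}\le R(K)\{(1+\varepsilon)\lambda-\theta\}.
$$
When these two bounds are combined with (6.2), the terms in $\theta$ cancel by the choice of $\varepsilon$. Since $\varepsilon\lambda\le(\mu-1)/n$, this leaves
$$
\begin{aligned}
\frac{\mu n}{R(K)}\{M_L(\mu n)-M_K(n)\}&\le(\mu-1)\eta+(1+\varepsilon)\lambda-\mu\\
&\le\lambda-1-(\mu-1)(1-\eta-n^{-1}).
\end{aligned} \tag{6.9}
$$

It remains to bound $\eta$. The variable $Z=U_2U_3$ has density $6x(1-x)$ on $(0,1)$. Its $\varepsilon$ quantile $z$ solves $z^2(3-2z)=\varepsilon\le0.00256$, so $z\le0.03$ and $z^2\le\varepsilon/2.94$. The density of $Z$ is $x$ times a decreasing function, so $E(Z^{1/2}\mid Z\le z)\le\frac45z^{1/2}$. Among events of probability $\varepsilon$, the lower tail of $V$ gives the smallest conditional mean of $S$. Hence
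$$
E'S\le E(S\mid Z\le z)\le\Big(\frac65\Big)^{1/2}\cdot\frac{22}{23}\cdot\frac45\Big(\frac{0.256}{2.94\,n}\Big)^{1/4},
$$
and so $\eta\le1.166\,n^{-1/4}$. Also $n^{-1}\le0.032\,n^{-1/4}$ for $n\ge100$. The right side of (6.9) is therefore at most $\lambda-1.2125<0$. $\square$

**PROOF OF THEOREM 5.1.** Write $p=2r$, $p'=2r'$ and $a=d/2$. Let $Y_r^+$ and $Y_r^-$ be the maximum and minimum of two independent gamma variables with shape $r$ and unit scale. By (2.1), for $K=G_p$,
$$
A_K(t)=P(Y_r^+>u),\qquad\kappa^2(t)=P(Y_r^->u).
$$
Integrating over $t$ gives $R(G_p)=c_dE(Y_r^-)^a$, with $c_d$ depending only on $d$, and
$$
\gamma_p=E(Y_r^+)^a/E(Y_r^-)^a .
$$
Thus $\gamma_p>1$. Also $\gamma_p\to1$ as $p\to\infty$, since $Y_r^\pm/r\to1$ in every $L_q$ with $q<\infty$. The lower bound on $\Lambda_{p,p'}$ follows from Theorems 2.2 and 3.1.

For the upper bound, take independent variables $\beta_1,\beta_2,\Gamma_1,\Gamma_2$, where the $\beta_i$ have the beta$(r,r'-r)$ distribution and the $\Gamma_i$ are gamma with shape $r'$. The products $\beta_i\Gamma_i$ are independent gamma variables with shape $r$. Let $I$ be the index of the larger $\beta_i$, and put $S^2=\beta_I$. Then
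$$
S^2\max_i\Gamma_i\ \ge\ \max_i\beta_i\Gamma_i\ \ge\ S^2\Gamma_I\ \ge\ S^2\min_i\Gamma_i. \tag{6.10}
$$
The first inequality gives $EA_L(t/S)\ge A_K(t)$ for $L=G_{p'}$, so $S$ is feasible. The variable $\Gamma_I$ is independent of $S$ and is gamma with shape $r'$, so
$$
E\Gamma_I^a=\tfrac12\{E(Y_{r'}^+)^a+E(Y_{r'}^-)^a\}=\tfrac12(1+\gamma_{p'})E(Y_{r'}^-)^a .
$$
The second inequality in (6.10) now gives
$$
\tfrac12(1+\gamma_{p'})\,ES^d\,E(Y_{r'}^-)^a\le\gamma_pE(Y_r^-)^a .
$$
This says that $\lambda(S)\le2\gamma_p/(1+\gamma_{p'})$. The limit as $p'\to\infty$ follows. The value of $\gamma_2$ comes from $G_2(0)=2^{d/2}R(G_2)$.

Finally let $p=2$ and use the normalization (6.2). By (6.10), $E\ell^2(t/S)\le A_K(t)$. Put $q=\exp(-|X-X'|^2/4)$, with $X$ and $X'$ independent with density $f$. Then
$$
\int\kappa^2(1-\rho)=R(K)E(1-q),\qquad\int\kappa(1-\rho)=2^{d/2}R(K)E(1-q^2).
$$
Since $1-q^2\le2(1-q)$,
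$$
\int E\ell^2(t/S)\{1-\rho(t)\}\le(2^{2+d/2}-1)\int\kappa^2(1-\rho).
$$
Together with feasibility, this proves the bound for all $n$. $\square$

**PROOF OF THEOREM 5.2.** Let $K=G_2$ and $L=G_4$. Gaussian integration gives
$$
\frac{L(0)}{K(0)}=1+\frac d2,\qquad\frac{R(L)}{R(K)}=\Big(1+\frac d2\Big)\Big(1+\frac d8\Big).
$$
Hence $(1+\gamma_2)/(1+\gamma_4)=1+d/8$, and so $\gamma_2/\gamma_4\ge1+d/8$. The lower bounds follow from Theorems 3.1 and 2.2.

For the upper bound take $S^2=\max(U,1/2)$, with $U$ uniform on $(0,1)$. As functions of $v$, the expression $(1+u/v)e^{-u/v}$ and its square have antiderivatives $ve^{-u/v}$ and $(v+u/2)e^{-2u/v}$, respectively. Therefore
$$
E\ell(t/S)=e^{-u}+ue^{-2u},\qquad
E\ell^2(t/S)=\big(1+\tfrac u2\big)e^{-2u}+\big(\tfrac{3u}2+2u^2\big)e^{-4u}.
$$
It follows that
$$
EA_L(t/S)-A_K(t)=\tfrac32ue^{-4u}\big(e^{2u}-1-\tfrac43u\big)\ge0,
$$
so $S$ is feasible. Since $ES^d=(1+d\,2^{-2-d/2})/(1+d/2)$, its cost is the stated upper bound. $\square$
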